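\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}

\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\Prob}{Prob}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\IM}{Im}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathbb{N}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}

\begin{document}

\title[Cubatures at the threshold of uniform sampling]{Phase retrieval from random cubatures at the threshold of uniform sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

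\begin{abstract}
We study the reconstruction of a rank-$1$ matrix by semidefinite programming from its inner products with positive semidefinite matrices of prescribed spectrum. Suppose that, in large dimension $d$, reconstruction succeeds from $\alpha d$ uniformly distributed measurements with probability bounded away from zero. We prove that for every $\epsilon>0$ there is a strength $t$, independent of $d$, such that $(\alpha+\epsilon)d$ samples from any cubature of strength $t$ give exact and stable reconstruction with probability $1-e^{-cd}$. In particular, projective designs of constant strength derandomize PhaseLift with an arbitrarily small relative loss in the number of measurements. For measurement matrices of large effective rank, the threshold for stable reconstruction approaches $3d$ in the real case and $6d$ in the complex case.
\end{abstract}

\maketitle

\section{Introduction}

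In phase retrieval, a vector $x$ in dimension $d$ is to be recovered from quadratic measurements $\langle xx^*,P_j\rangle$, $j=1,\dots,n$. The $P_j$ are rank-$1$ projectors in the classical problem, and positive semidefinite matrices of higher rank when several intensities are superposed. The PhaseLift approach \cite{CSV} searches for any positive semidefinite matrix that fits the data. For uniformly distributed projectors, it succeeds when $n$ is a large enough multiple of $d$, see \cite{CL,BE}.

Gross, Krahmer, and Kueng \cite{GKK} proposed to replace the uniform distribution by a design, a finite set that reproduces its first $t$ moments. Ehler, Gr\"af, and Kir\'aly \cite{EGK} extended this to cubatures (weighted designs) of positive semidefinite matrices with a given spectrum. Both papers need on the order of $t\,d^{1+2/t}\log^2(d)$ measurements. For rank-$1$ projectors and $t=4$, this was reduced to order $d\log(d)$ in \cite{KRT} and recently to order $d$ in \cite{HL}. Strength $3$ is treated in \cite{Gi,YXZ}. These bounds contain unspecified constant factors, so they leave open whether a design is as good as the distribution it imitates.

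Here, we show that it is. For every fixed spectrum and every $\epsilon>0$, all cubatures of a sufficiently large constant strength need at most $\epsilon d$ more measurements than uniform sampling. The comparison is with the true threshold of uniform sampling, whose value we do not need to know. To our knowledge, this is new already for rank-$1$ projectors.

The closest earlier results are universality theorems, which compare a measurement ensemble with Gaussian matrices. Those for independent entries \cite{OT} do not apply to cubatures. Those for ellipsoid fitting \cite{KS,MW} concern $n\asymp d^2$ quadratic measurements. Gaussian universality for PhaseLift with independent subgaussian coordinates is asserted in \cite{ASH}; we neither use nor confirm that statement. For fixed rank and $n\asymp d$, neither $\langle xx^*,P_j\rangle$ nor the spectrum of $\sum_jy_jP_j$ behaves as in the Gaussian model. We therefore compare a cubature directly with the uniform distribution.

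As in the work of Koehler and Sohn \cite{KS}, we add a logarithmic barrier to a least squares problem and exchange one measurement at a time. They expand the effect of an exchange to second order. For $n\asymp d$, the barrier must have a small weight, and the remainder of that expansion is no longer controlled. Our main observation is that the effect of one measurement is nevertheless close to a polynomial whose degree does not depend on $d$, and cubatures integrate such polynomials exactly. Polynomial approximation plays a similar role in the study of bounded independence \cite{DGJSV}. To pass from least squares to exact reconstruction, we combine the small ball method \cite{KM} with offset symmetrization \cite{LRS}. A second new ingredient shows that, for uniform sampling, exact reconstruction implies stable reconstruction in a slightly smaller dimension.

\subsection*{Outline}
Section \ref{sec:uniform} introduces the threshold of uniform sampling, and Section \ref{sec:known} recalls cubatures. Deterministic conditions for reconstruction are collected in Section \ref{sec:det}. The main results are stated in Section \ref{sec:main} and reduced to two theorems in Section \ref{sec:structure}. Section \ref{sec:moments} contains the comparison of least squares problems, and Section \ref{sec:concl} the conclusions. The two theorems are proved in Appendices \ref{app:A} and \ref{app:B}.

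\section{Phase retrieval and uniform sampling}\label{sec:uniform}

Let $\F$ be $\R$ or $\C$, and put $\beta:=\dim_\R\F$. We write $\mathscr{H}_d$ for the real space of self-adjoint matrices in $\F^{d\times d}$, with $\langle X,Y\rangle:=\trace(XY)$, and $\mathcal{O}_d$ for the orthogonal or unitary group. The Frobenius, spectral, and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_{Op}$, and $\|\cdot\|_*$. For a nonconstant vector $\lambda=(\lambda_1,\dots,\lambda_k,0,\dots,0)\in\R^d$ with $1\geq\lambda_1\geq\dots\geq\lambda_k>0$, let
\begin{equation*}
\mathcal{G}_{\lambda,d}:=\{O\diag(\lambda)O^*:O\in\mathcal{O}_d\}.
\end{equation*}
The Haar measure induces the uniform distribution $\sigma_{\lambda,d}$ on this set.

As in \cite{GKK,EGK}, the norm of the signal $x\in\F^d$ is known, and we take $\|x\|=1$. Given $P_1,\dots,P_n\in\mathcal{G}_{\lambda,d}$, the reconstruction problem is
\begin{equation}\label{eq:sdp}
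\text{find } X\succeq0\quad\text{with}\quad\trace(X)=1,\quad\langle X,P_j\rangle=\langle xx^*,P_j\rangle,\quad j=1,\dots,n.
\end{equation}

\begin{definition}
Fix $k$ and $\lambda_1,\dots,\lambda_k$. Let $p_\lambda(n,d)$ be the probability that $xx^*$ is the unique solution to \eqref{eq:sdp} when the $P_j$ are independent with distribution $\sigma_{\lambda,d}$. The \emph{threshold of uniform sampling} is
\begin{equation*}
\alpha_\lambda:=\inf\big\{\alpha>0:\liminf_{d\to\infty}p_\lambda(\lceil\alpha d\rceil,d)>0\big\}.
\end{equation*}
\end{definition}

The probability $p_\lambda(n,d)$ does not depend on $x$ and is nondecreasing in $n$. The threshold is finite, see \cite{CL,BE} for projectors and Remark \ref{rem:finite} in general.

\section{Signal reconstruction from cubatures}\label{sec:known}

\begin{definition}[\cite{EGK}]
A random matrix $\mathcal{P}\in\mathcal{G}_{\lambda,d}$ is a \emph{random cubature of strength $t$} if
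\begin{equation*}
\EE\langle\mathcal{P},X\rangle^t=\int_{\mathcal{G}_{\lambda,d}}\langle P,X\rangle^t\,d\sigma_{\lambda,d}(P),\quad\text{for all }X\in\mathscr{H}_d.
\end{equation*}
\end{definition}

Since $\langle P,I_d\rangle$ is a positive constant on $\mathcal{G}_{\lambda,d}$, polarization shows that such a cubature integrates all polynomials of degree at most $t$ exactly. Projective $t$-designs are examples with $k=1$, and orbits of $\diag(\lambda)$ under orthogonal or unitary $t$-designs are examples for every $\lambda$. By Carath\'eodory's theorem, there is always a cubature with at most $(d^2+1)^t$ points. For general spectra, the following guarantee is known.

\begin{theorem}[\cite{EGK}]\label{th:EGK}
Let $\F=\R$, fix $\lambda_1,\dots,\lambda_k$, and let $t\geq3$ and $\omega\geq1$. If
\begin{equation*}
n\geq c_1\,\omega\,t\,d^{1+2/t}\log^2(d)
\end{equation*}
matrices are drawn independently from a random cubature of strength $t$, then \eqref{eq:sdp} has the unique solution $xx^*$ with probability at least $1-e^{-\omega}$. The constant $c_1$ is independent of $d$.
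\end{theorem}

Here the strength must grow like $\log(d)$ to bring $n$ within logarithmic factors of $\alpha_\lambda d$. We shall reach $(\alpha_\lambda+\epsilon)d$ with constant strength.

\section{Deterministic conditions for stable reconstruction}\label{sec:det}

Let $V\subset\mathscr{H}_d$ be the space of traceless matrices and $N:=\dim V$, so that $d^2/2\leq N\leq d^2$. We center and normalize a nonscalar measurement matrix by
\begin{equation*}
P^\circ:=P-\frac{\trace(P)}{d}I_d,\qquad A(P):=\sqrt{N}\,\frac{P^\circ}{\|P^\circ\|_F}.
\end{equation*}
On $\mathcal{G}_{\lambda,d}$, the map $P\mapsto A(P)$ is affine. Let $JH$ be the compression of $H\in\mathscr{H}_d$ to $x^\perp$. The kernel of $J$ is $T_x:=\{xz^*+zx^*:z\in\F^d\}$. Every $H\in V$ has the form
\begin{equation}\label{eq:H}
H=-\trace(M)\,xx^*+xv^*+vx^*+M,\qquad v\perp x,\quad M=JH,
\end{equation}
and $\|H\|_F^2=\trace(M)^2+2\|v\|^2+\|M\|_F^2$. Put
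\begin{equation*}
K_x:=\{H\in V:JH\succeq0\},\qquad\mathcal{C}:=\{H\in K_x:\|H\|_F\leq1\}.
\end{equation*}
If $JH\succ0$, then $xx^*+\delta H\succeq0$ for small $\delta>0$. Hence $K_x$ is the closed cone generated by the differences $X-xx^*$ with $X\succeq0$ and $\trace(X)=1$. An element of $K_x$ has trace zero and at most one negative eigenvalue, so that
\begin{equation}\label{eq:nuclear}
\|H\|_*\leq2\|H\|_F,\qquad H\in K_x.
\end{equation}

\begin{definition}
Matrices $A_1,\dots,A_n\in V$ are \emph{$s$-stable at $x$} if
\begin{equation*}
\sum_{j=1}^n\langle A_j,H\rangle^2\geq s^2d\,\|H\|_F^2,\quad\text{for all }H\in K_x.
\end{equation*}
Measurement matrices $P_1,\dots,P_n$ are $s$-stable at $x$ if $A(P_1),\dots,A(P_n)$ are.
\end{definition}

Stability is preserved when measurements are added, and it implies that $xx^*$ is the unique solution to \eqref{eq:sdp}. Moreover, suppose that the data $\langle A(P_j),xx^*\rangle$ are perturbed by $e\in\R^n$. Then a least squares fit $X\succeq0$ of trace one satisfies $\|X-xx^*\|_F\leq2\|e\|/(s\sqrt d)$.

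Uniqueness alone provides a dual certificate, although without quantitative bounds.

\begin{lemma}\label{lem:cert}
If $xx^*$ is the unique solution to \eqref{eq:sdp}, then there are $0\neq y\in\R^n$ and $y_0\in\R$ such that $Y:=\sum_{j=1}^ny_jP_j-y_0I_d$ satisfies $Y\succeq0$ and $Yx=0$.
\end{lemma}

\begin{proof}
The subspace $\{I_d,P_1,\dots,P_n\}^\perp$ does not meet the open convex cone $\{H\in\mathscr{H}_d:JH\succ0\}$. So some nonzero $Y\in\spann\{I_d,P_1,\dots,P_n\}$ is nonnegative on this cone. The cone is invariant under translation by $T_x$, which gives $Yx=0$ and then $Y\succeq0$. Finally, $y=0$ and $Yx=0$ would force $Y=0$.
\end{proof}

\section{Cubatures of constant strength for phase retrieval}\label{sec:main}

We can now state the main result.

\begin{theorem}\label{th:main}
Fix $k$ and $\lambda_1,\dots,\lambda_k$.
\begin{enumerate}
\item[(i)] For every $\alpha>\alpha_\lambda$, there are $t,d_0\in\N$ and $s,c>0$ with the following property. Let $d\geq d_0$, let $x\in\F^d$ be a unit vector, and draw
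\begin{equation*}
n\geq\alpha d
\end{equation*}
matrices independently from any random cubature of strength $t$ in $\mathcal{G}_{\lambda,d}$. With probability at least $1-e^{-cd}$, they are $s$-stable at $x$, and $xx^*$ is the unique solution to \eqref{eq:sdp}.
\item[(ii)] For all $0<\alpha<\alpha_\lambda$ and $s,\epsilon>0$, there is $t$ such that, for infinitely many $d$, every unit vector $x$ and every random cubature of strength $t$, the probability that $\lceil\alpha d\rceil$ independent samples are $s$-stable at $x$ is less than $\epsilon$.
\end{enumerate}
\end{theorem}

Since $t$ is constant, the measurements in (i) can be drawn from a fixed list of polynomial size. Part (i) also applies to $\sigma_{\lambda,d}$ itself. Thus, above $\alpha_\lambda$, uniform sampling is stable and fails with exponentially small probability.

For large rank, the threshold can be identified. In the next statement, $\lambda$ may depend on $d$. Its \emph{effective rank} is $k_{\mathrm{eff}}(\lambda):=\|P^\circ\|_F^2/\|P^\circ\|_{Op}^2\leq d$, for $P\in\mathcal{G}_{\lambda,d}$. Projectors of rank $k\leq d/2$ have effective rank at least $k$.

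\begin{theorem}\label{th:three}
Consider $n$ independent samples from a random cubature of strength $t$ in $\mathcal{G}_{\lambda,d}$, where $k_{\mathrm{eff}}(\lambda)\geq t$, and a unit vector $x$.
\begin{enumerate}
\item[(i)] For every $\epsilon>0$, there are $t,s,c>0$, depending only on $\epsilon$, such that $n\geq(3\beta+\epsilon)d$ samples are $s$-stable at $x$ with probability at least $1-e^{-cd}$.
\item[(ii)] For all $\epsilon,s>0$, there is $t$, depending only on $\epsilon$ and $s$, such that $n\leq(3\beta-\epsilon)d$ samples are $s$-stable at $x$ with probability less than $\epsilon$.
\end{enumerate}
\end{theorem}

\begin{example}
Strength $3$ does not suffice in Theorem \ref{th:three}, by an argument from \cite{Gr}. Let $d=2^q$ and $\mathcal{P}=(I_d\pm W)/2$, with a random sign and $W$ uniform among the $N$ nontrivial Pauli words in $\mathscr{H}_d$. These words form an orthogonal basis of $V$, and the odd moments of $A(\mathcal{P})$ vanish. So $\mathcal{P}$ is a cubature of strength $3$ for projectors of rank $d/2$. To distinguish $e_1$ from all other coordinate vectors, at least $q$ diagonal words must be drawn. Each sample is diagonal with probability at most $2/d$, so that $n$ must be of order at least $d\log(d)$.
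\end{example}

\section{General structure of the proofs}\label{sec:structure}

We shall compare distributions whose spectra agree only approximately. An \emph{ensemble} is a random matrix $A\in V$ with $\|A\|_F^2=N$. It is \emph{invariant} if its distribution is invariant under conjugation by $\mathcal{O}_d$. We put $\pi_l(A):=\trace\big((A/\sqrt N)^l\big)$, so that $\pi_1=0$, $\pi_2=1$, and $|\pi_l|\leq1$.

\begin{definition}
Let $t\geq4$ and $\theta=(\theta_l)_{l\geq3}\subset[-1,1]$. An ensemble $A$ has \emph{type} $(\theta,t)$ if its moments up to order $t$ coincide with those of an invariant ensemble $\bar A$ satisfying
\begin{equation*}
\EE|\pi_l(\bar A)-\theta_l|\leq1/t,\qquad3\leq l\leq t.
\end{equation*}
Two ensembles are \emph{$t$-close} if both have type $(\theta,t)$ for some $\theta$.
\end{definition}

The first of our two ingredients transfers stability between close ensembles. Its constants do not depend on the spectrum.

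\begin{theorem}\label{th:transfer}
For all $0<\epsilon\leq1$ and $s,L>0$, there are $t,s',c>0$ such that the following holds. Let $d\geq t$ and $n\leq Ld$, and let $A$ and $B$ be $t$-close. If $n$ independent copies of $A$ are $s$-stable at $x$ with probability at least $\epsilon$, then $n+\lceil\epsilon d\rceil$ independent copies of $B$ are $s'$-stable at $x$ with probability at least $1-e^{-cd}$.
\end{theorem}

The second one produces stability from uniqueness.

\begin{theorem}\label{th:compress}
Fix $\lambda_1,\dots,\lambda_k$, $L\geq1$, and $0<\epsilon<1/2$. There is $s>0$ such that the following holds for all sufficiently large $D$ and all $n\leq LD$. Let $U_0\subset\F^D$ be a subspace of dimension $d=\lfloor(1-\epsilon)D\rfloor$ containing $x$, and let $P_1,\dots,P_n$ be independent with distribution $\sigma_{\lambda,D}$. Then their compressions to $U_0$ are $s$-stable at $x$ with probability at least $p_\lambda(n,D)-\epsilon$.
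\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) Choose $\alpha'\in(\alpha_\lambda,\alpha)$ and then $\epsilon\in(0,1/2)$ such that
\begin{equation*}
\frac{\alpha'}{1-\epsilon}+\epsilon<\alpha,\qquad2\epsilon<\liminf_{D\to\infty}p_\lambda(\lceil\alpha'D\rceil,D).
\end{equation*}
Given $d$, put $D:=\lceil d/(1-\epsilon)\rceil$, so that $d=\lfloor(1-\epsilon)D\rfloor$. Let $P'$ be the compression of a uniform element of $\mathcal{G}_{\lambda,D}$ to $\F^d$. By Theorem \ref{th:compress}, for large $d$, $\lceil\alpha'D\rceil$ copies of the invariant ensemble $A(P')$ are $s$-stable with probability at least $\epsilon$.

The nonzero eigenvalues of $P'$ converge in probability to $(1-\epsilon)\lambda_1,\dots,(1-\epsilon)\lambda_k$. Centering changes $P'$ by $O(d^{-1/2})$ in Frobenius norm. Hence $\pi_l(A(P'))$ converges in mean to
\begin{equation*}
\theta_l:=\sum_{i=1}^k\lambda_i^l\Big/\Big(\sum_{i=1}^k\lambda_i^2\Big)^{l/2},\qquad l\geq3.
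\end{equation*}
The constant value of $\pi_l(A(P))$ on $\mathcal{G}_{\lambda,d}$ has the same limit. So, for fixed $t$ and large $d$, the ensemble $A(P')$ is $t$-close to $A(\mathcal{P})$ for every cubature $\mathcal{P}$ of strength $t$. Since $\lceil\alpha'D\rceil+\lceil\epsilon d\rceil\leq\alpha d$ for large $d$, Theorem \ref{th:transfer} gives the claim.

(ii) We may assume $\epsilon\leq1$ and $\alpha+2\epsilon<\alpha_\lambda$. Take $t$ from Theorem \ref{th:transfer}. If the claim failed, then for every large $d$ some cubature of strength $t$ would satisfy the hypothesis of that theorem. It is $t$-close to the uniform distribution. Thus $p_\lambda(\lceil(\alpha+2\epsilon)d\rceil,d)\to1$, contrary to the definition of $\alpha_\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:three}]
We first recall the Gaussian threshold, cf.~\cite{CRPW}. Let $\Gamma$ be a standard Gaussian vector in $V$. For $H$ as in \eqref{eq:H},
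\begin{equation*}
\langle\Gamma,H\rangle=-\trace(M)\,x^*\Gamma x+2\RE(v^*\Gamma x)+\langle J\Gamma,M\rangle.
\end{equation*}
Here $x^*\Gamma x$ is of order one, $\|\Gamma x\|\sim\sqrt{\beta d/2}$, and the $\lceil\sqrt d\rceil$ largest eigenvalues of $J\Gamma$ are $(1+o(1))\sqrt{2\beta d}$. It follows that
\begin{equation*}
w:=\EE\max_{H\in K_x,\,\|H\|_F=1}\langle\Gamma,H\rangle=(1+o(1))\sqrt{3\beta d}.
\end{equation*}
The upper bound is the Cauchy--Schwarz inequality with $\trace(M)^2+2\|v\|^2\leq1$. For the lower bound, take $M$ proportional to the projector onto those top eigenvectors, so that $\|M\|_F=o(\trace(M))$.

By Gordon's theorem \cite{Go}, $n$ copies of $\Gamma$ satisfy $(\sum_j\langle\Gamma_j,H\rangle^2)^{1/2}\geq\sqrt{n-1}-w-u$ for all unit $H\in K_x$, with probability at least $1-e^{-u^2/2}$. By \cite[Theorem 7.1 and Proposition 10.2]{ALMT}, if $n\leq(1-\delta)w^2$ with fixed $\delta>0$, then some nonzero $H\in K_x$ is orthogonal to all $\Gamma_j$ with probability tending to one.

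Now put $\Gamma':=\sqrt N\,\Gamma/\|\Gamma\|_F$. With probability tending to one, $\lceil(3\beta+\epsilon/2)d\rceil$ copies of $\Gamma'$ are stable with a constant depending on $\epsilon$, whereas $\lfloor(3\beta-\epsilon/2)d\rfloor$ copies are not stable with any constant. For $l\geq3$, we have $\EE|\pi_l(\Gamma')|=O(d^{-1/2})$ and $|\pi_l(A(P))|\leq k_{\mathrm{eff}}(\lambda)^{-1/2}$ on $\mathcal{G}_{\lambda,d}$. Given $t_0$, both $\Gamma'$ and the normalized cubature therefore have type $(0,t_0)$ once $t$ is large enough. Theorem \ref{th:transfer}, applied with $\min(1,\epsilon/4)$ in each direction, gives (i) and (ii).
\end{proof}

\section{Trace moments and constrained least squares}\label{sec:moments}

\subsection{Moments of close ensembles}
Conjugation acts irreducibly on $V$, so that an invariant ensemble has mean zero and identity covariance. Below, $\varepsilon_j$ are independent random signs, and $S$ is a linear map from $V$ to a Euclidean space.

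\begin{lemma}\label{lem:tails}
There is a universal constant $C$ such that, for $d\geq3$, every invariant ensemble $A$ and its independent copies $A_j$ satisfy
\begin{align}
(\EE\|SA\|^q)^{1/q}&\leq Cq\|S\|_F,\qquad q\geq2,\label{eq:tail}\\
\EE\Big\|\sum_{j=1}^m\varepsilon_jA_j\Big\|_{Op}&\leq C(\sqrt{md}+d).\label{eq:rad}
\end{align}
\end{lemma}

\begin{proof}
We condition on the spectrum and write $A=OA_0O^*$, with $O$ uniform in $SO(d)$ or $SU(d)$. These groups satisfy a logarithmic Sobolev inequality with constant $O(1/d)$, see \cite{Me}. By \cite{AS}, this implies
\begin{equation*}
\|f-\EE f\|_{L^q}\leq C\sqrt{q/d}\;\|\nabla f\|_{L^q}
\end{equation*}
for Lipschitz $f$. Let $\|H\|_F=1$. The function $\|AH\|_F=\|A_0O^*H\|_F$ is $d$-Lipschitz and has second moment $N/d\leq d$. Its $L^q$ norm is thus $O(\sqrt{qd})$. The function $\langle A,H\rangle$ has mean zero and a gradient of norm at most $2\|AH\|_F$, so its $L^q$ norm is $O(q)$. The triangle inequality in $L^{q/2}$, applied to the squared coordinates of $SA$, yields \eqref{eq:tail}. Bernstein's inequality for $\sum_j\varepsilon_ju^*A_ju$, with $u$ in a $\frac14$-net of the sphere of size at most $9^{2d}$, yields \eqref{eq:rad}.
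\end{proof}

For an ensemble of type $(\theta,t)$, the bound \eqref{eq:tail} holds for even $q\leq t$. Taking $q=4$ and using H\"older's inequality, we obtain a universal $c_0\in(0,1]$ with
\begin{equation}\label{eq:small}
\EE\langle A,H\rangle^2=\|H\|_F^2,\qquad\EE|\langle A,H\rangle|\geq c_0\|H\|_F,\qquad H\in V.
\end{equation}
Close ensembles also agree on truncated polynomials.

\begin{lemma}\label{lem:match}
Let $L,\eta>0$ and $\ell\in\N$, and let $\chi:[0,\infty)\to\R$ be continuous with compact support. There is $t$ such that the following holds for $d\geq t$. If $A$ and $B$ are $t$-close, $\|S\|_F\leq L$, and $p$ is a polynomial of degree at most $\ell$ with $|p|\leq L$ on the unit ball, then
\begin{equation*}
\big|\EE\,\chi(\|SA\|)p(SA)-\EE\,\chi(\|SB\|)p(SB)\big|\leq\eta.
\end{equation*}
\end{lemma}

\begin{proof}
Suppose that there is a sequence of counterexamples with $t\to\infty$. Chebyshev's bound on the growth of univariate polynomials, applied on lines through the origin, gives $|p(a)|\leq L(1+4\|a\|^2)^\ell$.

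Fix $j\geq0$, and put $Q(A):=\|SA\|^{2j}p(SA)$ and $m:=\ell+2j$. We claim that
\begin{equation}\label{eq:Q}
\EE Q(A)-\EE Q(B)\to0.
\end{equation}
The function
\begin{equation*}
F(u):=\int_{\mathcal{O}_d}Q\big(\sqrt N\,(O\diag(u)O^*)^\circ\big)\,dO,\qquad u\in\R^d,
\end{equation*}
is a symmetric polynomial of degree at most $m$. By \eqref{eq:tail}, it is bounded on the unit ball, uniformly along the sequence. We can write $F(u)=\tilde F(\sum_iu_i,\dots,\sum_iu_i^m)$, where $\tilde F$ has degree at most $m$. On the unit ball of $\R^m\times\{0\}$, these $m$ power sums range over a fixed set with nonempty interior. Hence the coefficients of $\tilde F$ are uniformly bounded, and $\tilde F$ is uniformly Lipschitz on $[-1,1]^m$. For $t\geq m$, we get
\begin{equation*}
\EE Q(A)=\EE\tilde F\big(\pi_1(\bar A),\dots,\pi_m(\bar A)\big)=\tilde F(0,1,\theta_3,\dots,\theta_m)+O(1/t).
\end{equation*}
The same holds for $B$, which proves \eqref{eq:Q}.

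With an independent random sign $\varepsilon$, define a signed measure $\nu$ on $\R$ by
\begin{equation*}
\int\phi\,d\nu:=\EE\,\phi(\varepsilon\|SA\|)p(SA)-\EE\,\phi(\varepsilon\|SB\|)p(SB).
\end{equation*}
Its odd moments vanish, and its even moments tend to zero by \eqref{eq:Q}. By \eqref{eq:tail}, we have $\int u^{2j}d|\nu|\leq C_1^{j+1}(2j)!$ whenever $t\geq2j+2\ell$, with $C_1$ depending only on $L$ and $\ell$. Along a subsequence, the positive and negative parts of $\nu$ therefore converge weakly, together with all their moments, and the limits have a finite exponential moment. The limit of $\nu$ has vanishing moments, and its Fourier transform is analytic in a strip. So this limit is zero, which contradicts $|\int\chi(|u|)\,d\nu|>\eta$.
\end{proof}

\subsection{The effect of one measurement}
Let $\varphi(z):=z-\log(1+z)$ for $z>-1$, and $\varphi(z):=\infty$ otherwise. Let $\mathcal{Z}$ be a linear map from a Euclidean space to self-adjoint matrices of any size, and let $\mathcal{Q}\succeq0$ satisfy $\mathcal{Q}+\mathcal{Z}^*\mathcal{Z}=I$. For a scalar $u$ and a vector $a$, define
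\begin{equation}\label{eq:Delta}
\Delta(u,a):=\min_e\Big\{\tfrac12\langle e,\mathcal{Q}e\rangle+\trace\varphi(\mathcal{Z}e)+(u+\langle a,e\rangle)^2\Big\}.
\end{equation}
Taking $e=0$ shows that $0\leq\Delta(u,a)\leq u^2$.

\begin{lemma}\label{lem:poly}
For all $R\geq1$ and $\eta>0$, there is a polynomial $p$ with $|\Delta(u,a)-p(u,a)|\leq\eta$ for $|u|,\|a\|\leq R$, whose degree is bounded in terms of $R$ and $\eta$ only.
\end{lemma}

\begin{proof}
Let $\tilde\varphi$ be the $C^2$ function that agrees with $\varphi$ on the compact interval $\{\varphi\leq R^2+1\}$ and is quadratic on each side of it. Then $\Theta^{-1}\leq\tilde\varphi''\leq\Theta$ for some $\Theta=\Theta(R)\geq1$. Let $\Phi(e)$ be the objective in \eqref{eq:Delta} with $\tilde\varphi$ in place of $\varphi$. Both objectives exceed $R^2$ as soon as an eigenvalue of $\mathcal{Z}e$ leaves the interval. Hence $\min\Phi=\Delta(u,a)$.

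The trace of a convex function of a self-adjoint matrix is convex. So $\Phi$ is $\Theta^{-1}$-strongly convex, and its gradient
\begin{equation*}
\nabla\Phi(e)=\mathcal{Q}e+\mathcal{Z}^*\tilde\varphi'(\mathcal{Z}e)+2(u+\langle a,e\rangle)a
\end{equation*}
is Lipschitz with constant $\Theta':=\Theta+2R^2$. The map $e\mapsto e-\nabla\Phi(e)/\Theta'$ is thus a contraction with factor $q:=1-1/(\Theta\Theta')$. Since $\Phi(e)\geq\|e\|^2/(2\Theta)$, its fixed point $e_*$ has norm at most $r:=R\sqrt{2\Theta}$.

For $0<\delta\leq1/(3\Theta)$, choose a polynomial $g$ with $g(0)=g'(0)=0$ and $|g''-\tilde\varphi''|\leq\delta$ on $[-3r,3r]$. Let $\Phi_g$ be the objective with $g$ in place of $\tilde\varphi$. On this interval, $|g'(z)-\tilde\varphi'(z)|\leq\delta|z|$ and $|g(z)-\tilde\varphi(z)|\leq\delta z^2/2$. Because $\|\mathcal{Z}e\|_F\leq\|e\|$, we obtain
\begin{equation*}
\|\nabla\Phi_g(e)-\nabla\Phi(e)\|\leq3\delta r,\qquad|\Phi_g(e)-\Phi(e)|\leq5\delta r^2,\qquad\text{for }\|e\|\leq3r,
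\end{equation*}
regardless of the size of the matrices. Put $e_0:=0$ and $e_{i+1}:=e_i-\nabla\Phi_g(e_i)/\Theta'$. By induction, $\|e_i\|\leq3r$ and
\begin{equation*}
\|e_i-e_*\|\leq q^ir+3\delta r\Theta.
\end{equation*}
For small $\delta$ and large $i$, depending only on $R$ and $\eta$, the value $p:=\Phi_g(e_i)$ is therefore within $\eta$ of $\Delta(u,a)$. It is a polynomial in $(u,a)$ whose degree is bounded in terms of $i$ and the degree of $g$.
\end{proof}

\subsection{Invariance of the least squares value}
For $\rho>0$ and real numbers $w_j,b_j$, consider
\begin{equation*}
\Lambda(A_1,\dots,A_n):=\min_{H\in\mathcal{C}}f(H),\qquad f(H):=\rho d\|H\|_F^2+\sum_{j=1}^n\big(w_j\langle A_j,H\rangle-b_j\big)^2.
\end{equation*}

\begin{proposition}\label{prop:inv}
For all $L\geq1$ and $\eta>0$, there is $t$ such that the following holds. Suppose that $d\geq t$, $n\leq Ld$, $1/L\leq\rho\leq L$, and $|w_j|,|b_j|\leq L$. If $A_1,\dots,A_n,B_1,\dots,B_n$ are independent ensembles and each $A_j$ is $t$-close to $B_j$, then
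\begin{equation*}
|\EE\Lambda(A_1,\dots,A_n)-\EE\Lambda(B_1,\dots,B_n)|\leq\eta d.
\end{equation*}
\end{proposition}

\begin{proof}
\emph{The barrier.} Let $h\in\R^N$ be the coordinates of $H\in V$ in an orthonormal basis, and put
\begin{equation*}
\mathcal{M}(H):=JH\oplus\begin{pmatrix}1&h^*\\h&I_N\end{pmatrix}.
\end{equation*}
The interior of $\mathcal{C}$ is $\{\mathcal{M}\succ0\}$, and $\det\mathcal{M}(H)=(1-\|H\|_F^2)\det(JH)$. Let $H_0$ maximize this determinant on $\mathcal{C}$, and define
\begin{equation*}
\psi(H):=\log\det\mathcal{M}(H_0)-\log\det\mathcal{M}(H)\geq0,\qquad\Lambda_\tau:=\min_{\mathcal{C}}(f+\tau\psi).
\end{equation*}
For $H\in\mathcal{C}$ and $0<\delta<1$, the point $H_\delta:=(1-\delta)H+\delta H_0$ satisfies $JH_\delta\succeq\delta JH_0$ and $1-\|H_\delta\|_F^2\geq\delta(1-\|H_0\|_F^2)$. Hence $\psi(H_\delta)\leq d\log(1/\delta)$. As $f$ is convex and nonnegative,
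\begin{equation*}
0\leq\Lambda_\tau-\Lambda\leq\delta f(H_0)+\tau d\log(1/\delta).
\end{equation*}
We have $\EE f(H_0)\leq3L^3d$. So we can fix $\delta$ and then $\tau\leq1$, in terms of $L$ and $\eta$, such that $\EE(\Lambda_\tau-\Lambda)\leq\eta d/2$ for both families. It remains to show that replacing one $A_j$ by $B_j$, with all other matrices held fixed, changes $\EE\Lambda_\tau$ by at most $\eta/(2L)$.

\emph{One exchange.} Let $f_j$ be $f$ without its $j$-th square, and put $F:=f_j/\tau+\psi$. Let $\hat H$ be the minimizer of $F$, and let $G$ be the inverse of the Hessian of $F$ at $\hat H$. Both depend only on the other matrices. Define
\begin{align*}
\mathcal{Q}&:=\tau^{-1}G^{1/2}(\nabla^2f_j)G^{1/2},\\
\mathcal{Z}e&:=\mathcal{M}(\hat H)^{-1/2}\big(\mathcal{M}(\hat H+G^{1/2}e)-\mathcal{M}(\hat H)\big)\mathcal{M}(\hat H)^{-1/2}.
\end{align*}
Then $\mathcal{Q}+\mathcal{Z}^*\mathcal{Z}=I$. Since $f_j$ is quadratic and $\nabla F(\hat H)=0$, we have the exact identity
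\begin{equation*}
F(\hat H+G^{1/2}e)=F(\hat H)+\tfrac12\langle e,\mathcal{Q}e\rangle+\trace\varphi(\mathcal{Z}e).
\end{equation*}
If the $j$-th matrix equals $A$, this gives
\begin{equation}\label{eq:cavity}
\Lambda_\tau=\tau F(\hat H)+\tau\,\Delta\Big(\frac{w_j\langle A,\hat H\rangle-b_j}{\sqrt\tau},\,\frac{w_jG^{1/2}A}{\sqrt\tau}\Big).
\end{equation}
Thus $A$ enters only through $SA:=(\langle A,\hat H\rangle,G^{1/2}A)$.

\emph{The size of $S$.} With $M:=J\hat H$, every $E\in V$ satisfies
\begin{equation*}
\langle E,G^{-1}E\rangle\geq\frac{2\rho d}{\tau}\|E_{T_x}\|_F^2+\|M^{-1/2}(JE)M^{-1/2}\|_F^2,
\end{equation*}
where $E_{T_x}$ is the orthogonal projection onto $T_x$. The right-hand side is a positive definite form on $\mathscr{H}_d=T_x\oplus T_x^\perp$. Its inverse acts as $\tau/(2\rho d)$ on $T_x$, which has dimension at most $2d$. On $T_x^\perp$, the inverse is $E\mapsto MEM$, whose trace is at most $\trace(M)^2$. Restricting a positive definite form to a subspace does not increase the trace of its inverse. Since $\trace(M)\leq\|\hat H\|_F\leq1$, we conclude that
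\begin{equation*}
\|S\|_F^2=\|\hat H\|_F^2+\trace(G)\leq2+\tau/\rho\leq2+L.
\end{equation*}

\emph{Comparison.} Write the last term of \eqref{eq:cavity} as $\Psi(SA)$, so that $0\leq\Psi(a)\leq2L^2(1+\|a\|^2)$. Let $R\geq1$, and let $0\leq\chi\leq1$ be continuous, equal to $1$ on $[0,R]$ and to $0$ beyond $R+1$. By \eqref{eq:tail} with $q=4$, we can fix $R=R(L,\eta)$ such that
\begin{equation*}
\EE\,(1-\chi(\|SA\|))\Psi(SA)\leq\frac{\eta}{10L},\qquad A\in\{A_j,B_j\}.
\end{equation*}
By Lemma \ref{lem:poly}, $\Psi$ is within $\eta/(10L)$ of a polynomial $p$ on the ball of radius $R+1$. The degree of $p$ and its size on the unit ball are bounded in terms of $L$ and $\eta$. By Lemma \ref{lem:match}, the two expectations of $\chi(\|SA\|)p(SA)$ differ by at most $\eta/(10L)$ if $t=t(L,\eta)$ is large. These five errors add up to $\eta/(2L)$.
\end{proof}

\section{Conclusions}\label{sec:concl}

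Up to an arbitrarily small relative error, the number of measurements needed for stable phase retrieval by \eqref{eq:sdp} is determined by finitely many trace moments. Cubatures of constant strength attain the threshold of uniform sampling, so that the bound of Theorem \ref{th:EGK} is replaced by $(\alpha_\lambda+\epsilon)d$.

As in \cite{GKK,EGK}, the signal is fixed before the measurements are drawn. Our strength $t$ comes from compactness arguments and is not explicit, and we do not know whether it has to grow as $\epsilon\to0$. The lower bounds in Theorems \ref{th:main} and \ref{th:three} concern stable reconstruction. They do not exclude that a special cubature reconstructs from fewer measurements in an ill-conditioned way.

\appendix

\section{Transfer of stability: proof of Theorem \ref{th:transfer}}\label{app:A}

We use the contraction principle in the following form \cite[Theorem 7]{MZ}. For bounded real functions $g,\xi_1,\dots,\xi_m$ on a set,
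\begin{equation}\label{eq:contr}
\EE\sup_H\Big\{g(H)+\sum_j\varepsilon_j|\xi_j(H)|\Big\}\leq\EE\sup_H\Big\{g(H)+\sum_j\varepsilon_j\xi_j(H)\Big\}.
\end{equation}
We also need a concentration bound that requires only two moments.

\begin{lemma}\label{lem:conc}
Let $f_0$ be a continuous function on $\mathcal{C}$. Let $f_1,\dots,f_n$ be independent random continuous functions on $\mathcal{C}$ with $f_j\geq0$ and $\EE f_j(H)^2\leq v$ for all $H$. Then $Z:=\min_{\mathcal{C}}\sum_{j=0}^nf_j$ has variance at most $nv$, and
\begin{equation*}
\Prob(Z\leq\EE Z-u)\leq e^{-u^2/(2nv)},\qquad u>0.
\end{equation*}
\end{lemma}

\begin{proof}
Let $Z_j$ be the minimum without $f_j$, attained at a point $H_j$ independent of $f_j$. Then $0\leq Z-Z_j\leq f_j(H_j)$. Let $\EE_j$ denote expectation given $f_1,\dots,f_j$, and put $U_j:=\EE_j(Z-Z_j)$. Then $U_j\geq0$, $\EE_{j-1}U_j^2\leq v$, and
\begin{equation*}
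\EE_jZ-\EE_{j-1}Z=U_j-\EE_{j-1}U_j.
\end{equation*}
This gives the variance bound. From $e^{-z}\leq1-z+z^2/2$ for $z\geq0$, we get $\EE_{j-1}e^{-a(U_j-\EE_{j-1}U_j)}\leq e^{a^2v/2}$ for $a\geq0$. Markov's inequality with $a=u/(nv)$ gives the tail bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:transfer}]
Since $d\geq t$, we may take $d$ as large as needed. Put $m:=\lceil\epsilon d\rceil\leq d$ and $\rho:=c_0/8$, and let $\kappa\geq1$ be fixed below. Given $n+m$ matrices, write $\xi_j$ for the inner product of the $j$-th one with $H$, and define
\begin{equation*}
g(H):=\rho m\|H\|_F^2+\kappa\sum_{j\leq n}\xi_j^2,\qquad W:=\max_{H\in\mathcal{C}}\Big\{\sum_{j>n}(\varepsilon_j\xi_j-\rho\xi_j^2)-g(H)\Big\}.
\end{equation*}
Completing the squares shows that $m/(4\rho)-W$ is a value $\Lambda$ as in Proposition \ref{prop:inv}, with $w_j=\sqrt\rho$ and $b_j=\varepsilon_j/(2\sqrt\rho)$ for $j>n$.

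First, let the first $n$ matrices be copies of $A$, and let the last $m$ be copies $\bar A_j$ of the associated invariant ensemble. By the hypothesis, \eqref{eq:rad}, and Markov's inequality, the following holds with probability at least $\epsilon/2$: the first $n$ matrices are $s$-stable, and $\|\sum_{j>n}\varepsilon_j\bar A_j\|_{Op}\leq C_1d$, where $C_1:=4C/\epsilon$. On this event, \eqref{eq:nuclear} yields
\begin{equation*}
W\leq\max_{r\geq0}\,(2C_1dr-\kappa s^2dr^2)=\frac{C_1^2d}{\kappa s^2}\leq\frac{\rho m}{8}
\end{equation*}
for a suitable $\kappa=\kappa(\epsilon,s)$. By Lemma \ref{lem:conc} and \eqref{eq:tail}, the variance of $W$ is $O(d)$. Hence $\EE W\leq\rho m/4$ for large $d$.

Both $A$ and $\bar A$ are $t$-close to $B$. From now on, let all $n+m$ matrices be copies of $B$. Proposition \ref{prop:inv}, applied for each choice of signs, shows that $\EE W\leq\rho m/2$ if $t$ is large enough. Consider
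\begin{equation*}
W':=\max_{H\in\mathcal{C}}\Big\{m\,\EE\big(|\langle B,H\rangle|-\rho\langle B,H\rangle^2\big)-\sum_{j>n}\big(|\xi_j|+\rho\xi_j^2\big)-2g(H)\Big\}.
\end{equation*}
Let $\xi_j'$, for $j>n$, come from further independent copies of $B$. Jensen's inequality and random exchanges of $\xi_j$ with $\xi_j'$ give
\begin{align*}
\EE W'&\leq\EE\max_{\mathcal{C}}\Big\{\sum_{j>n}\varepsilon_j(|\xi_j'|-|\xi_j|)-\rho\sum_{j>n}\big(\xi_j^2+(\xi_j')^2\big)-2g(H)\Big\}\\
&\leq2\,\EE\max_{\mathcal{C}}\Big\{\sum_{j>n}(\varepsilon_j|\xi_j|-\rho\xi_j^2)-g(H)\Big\}\leq2\,\EE W\leq\rho m,
\end{align*}
where we have used \eqref{eq:contr}. By Lemma \ref{lem:conc} for $-W'$, we have $W'\leq2\rho m$ with probability at least $1-e^{-cd}$. In that case, \eqref{eq:small} shows that every unit $H\in K_x$ satisfies
\begin{equation*}
\sum_{j>n}(|\xi_j|+\rho\xi_j^2)+2\kappa\sum_{j\leq n}\xi_j^2\geq(c_0-5\rho)m=3\rho m.
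\end{equation*}
With $\Sigma:=\frac1m\sum_{j=1}^{n+m}\xi_j^2$, this implies $\sqrt\Sigma+2\kappa\Sigma\geq3\rho$. So $\Sigma\geq\min(\rho^2,\rho/\kappa)$, which is the required stability.
\end{proof}

\begin{remark}\label{rem:finite}
For $n$ copies of an invariant ensemble, symmetrization together with \eqref{eq:contr}, \eqref{eq:nuclear}, and \eqref{eq:rad} gives $\EE\max_{\mathcal{C}}\sum_j(\EE|\xi_j|-|\xi_j|)\leq4C(\sqrt{nd}+d)$. If $n/d$ exceeds a universal constant, this maximum is less than $c_0n$ with probability at least $1/2$. By \eqref{eq:small}, $\alpha_\lambda$ is therefore bounded by a universal constant.
\end{remark}

\section{From uniqueness to stability: proof of Theorem \ref{th:compress}}\label{app:B}

We show that the certificate of Lemma \ref{lem:cert} has few small eigenvalues, so that its compression to a random subspace is uniformly positive. In this appendix, ``with high probability'' means with probability tending to one as $D\to\infty$. Constants may depend on $\lambda$, $L$, and $\epsilon$.

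Write
\begin{equation*}
(I_D-xx^*)P_jx=D^{-1/2}r_ju_j,\qquad r_j>0,\quad\|u_j\|=1.
\end{equation*}
Given $r_1,\dots,r_n$, the $P_j$ are independent and invariant under the stabilizer of $x$. In particular, the $u_j$ are uniform on the sphere of $x^\perp$. For a certificate as in Lemma \ref{lem:cert}, put $z_j:=r_jy_j$. We normalize all certificates so that
\begin{equation}\label{eq:z}
\sum_jz_j^2=D,\qquad\text{and note that}\qquad\sum_jz_ju_j=0.
\end{equation}
If $n\leq\beta(D-1)$, the $u_j$ are almost surely linearly independent over $\R$, so that $p_\lambda(n,D)=0$. We may thus assume $n>\beta(D-1)$.

We realize $P_j$ as $O_j\diag(\lambda_1,\dots,\lambda_k)O_j^*$ with $O_j=\Gamma_j(\Gamma_j^*\Gamma_j)^{-1/2}$. Here $\Gamma=(\Gamma_1,\dots,\Gamma_n)\in\F^{D\times kn}$ has independent Gaussian entries of variance one. With high probability, $\|\Gamma\|_{Op}\leq C\sqrt D$, $\max_j\|\Gamma_j^*\Gamma_j/D-I_k\|_{Op}=o(1)$, and $\max_jx^*P_jx=o(1)$. Since $r_j^2/D\geq(\lambda_k-x^*P_jx)\,x^*P_jx$, it follows that
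\begin{equation}\label{eq:basic}
\Big\|\sum_jP_j\Big\|_{Op}\leq C,\qquad D\,x^*P_jx\leq2r_j^2/\lambda_k,\quad j=1,\dots,n.
\end{equation}
The empirical distribution of the $r_j$ converges in probability to the law of $(\sum_i\lambda_i^2|g_i|^2)^{1/2}$, for independent standard Gaussians $g_i\in\F$. This law has no atom at zero.

The smallest singular value of a real standard Gaussian $a\times b$ matrix, $a\geq b\geq2$, satisfies
\begin{equation}\label{eq:smin}
\Prob(s_{\min}\leq u)\leq\Big(\frac{eu\sqrt a}{a-b+1}\Big)^{a-b+1},
\end{equation}
see \cite{CD} and \cite[Proposition A.3]{HMT}. If $a=O(D)$ and $a-b\geq\delta D$, we can take $u$ to be a small multiple of $\sqrt D$ and still apply a union bound to $2^n$ such matrices.

\begin{lemma}\label{lem:spread}
For every $\delta\in(0,1/2)$, there is $c_\delta>0$ such that, with high probability, every certificate has $|y_j|\geq c_\delta$ for at least $(1-2\delta)D$ indices $j$.
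\end{lemma}

\begin{proof}
Regard $(u_1,\dots,u_n)$ as a real matrix whose columns are normalized Gaussian vectors. With high probability, its norm is bounded, and by \eqref{eq:smin} every set of $\lceil(1-\delta)D\rceil$ columns has smallest singular value at least some $c>0$. Let $\mathcal{I}$ index the $\lceil(1-\delta)D\rceil$ largest $|z_j|$. By \eqref{eq:z}, $c\|z_{\mathcal{I}}\|\leq C\|z_{\mathcal{I}^c}\|$, and hence $\|z_{\mathcal{I}^c}\|\geq c'\sqrt D$. So $|z_j|\geq c'/\sqrt L$ for all $j\in\mathcal{I}$. Finally, all but $\delta D$ of the $r_j$ are bounded by a constant depending on $\delta$.
\end{proof}

The coefficients of a certificate depend on the measurements. We therefore need the Marchenko--Pastur law uniformly in these coefficients, which follows from concentration as in \cite{GZ}. Put $T_y:=\diag(y_j\lambda_i)_{j\leq n,\,i\leq k}$.

\begin{lemma}\label{lem:MP}
For every $R>0$ and every bounded Lipschitz function $\phi$,
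\begin{equation*}
\sup_{y\in[-R,R]^n}\frac1D\Big|\trace\phi\Big(\sum_jy_jP_j\Big)-\EE\trace\phi(\Gamma T_y\Gamma^*/D)\Big|\to0\quad\text{in probability.}
\end{equation*}
\end{lemma}

\begin{proof}
With high probability, $\|\sum_jy_jP_j-\Gamma T_y\Gamma^*/D\|_{Op}=o(1)$ uniformly in $y$. On the convex set $\{\|\Gamma\|_{Op}\leq C\sqrt D\}$, the function $\frac1D\trace\phi(\Gamma T_y\Gamma^*/D)$ is $O(1/D)$-Lipschitz in $\Gamma$ for the Frobenius norm, by the Hoffman--Wielandt inequality. It is also $O(1)$-Lipschitz in $y$ for the maximum norm. Composing it with the nearest point projection onto this set changes its expectation by $o(1)$. Gaussian concentration then bounds the probability of a deviation $\delta$ by $2e^{-c\delta^2D^2}$. A union bound over a grid of mesh $\delta$ in $[-R,R]^n$, which has $e^{O(D)}$ points, completes the proof.
\end{proof}

\begin{lemma}\label{lem:atom}
There is $\eta>0$ such that, for all large $D$ and with probability at least $1-\epsilon/2$, every certificate $Y$ has at most $\epsilon D/4$ eigenvalues in $[0,\eta]$.
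\end{lemma}

\begin{proof}
Otherwise, the statement fails with probability greater than $\epsilon/2$ along a sequence with $D\to\infty$ and $\eta\to0$. By a diagonal argument, we can select outcomes in these failure events along which the empirical distribution of the $r_j$ converges and the conclusions of Lemmas \ref{lem:spread} and \ref{lem:MP} hold for countable dense sets of $\delta$, $R$, and $\phi$. For each selected outcome, we fix a certificate that violates the statement.

By \eqref{eq:z} and the limit law of the $r_j$, the measures $\frac1D\sum_{i,j}\delta_{y_j\lambda_i}$ are tight. We pass to a subsequence along which they converge weakly to a finite measure $\nu$. Lemma \ref{lem:spread} gives
\begin{equation}\label{eq:nu}
\nu(\R\setminus\{0\})\geq1.
\end{equation}
For this now deterministic sequence $y$, the Marchenko--Pastur theorem in the form of \cite{SB} shows that the expected spectral distribution of $\Gamma T_y\Gamma^*/D$ converges to a measure $\mu$. Its Stieltjes transform $m(\zeta)=\int(u-\zeta)^{-1}d\mu(u)$ satisfies
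\begin{equation}\label{eq:MP}
\zeta m(\zeta)=-1+\int\frac{u\,m(\zeta)}{1+u\,m(\zeta)}\,d\nu(u),\qquad\IM\zeta>0.
\end{equation}
Deleting the terms with $|y_j|>R$ is a perturbation whose rank, divided by $D$, is uniformly small for large $R$. So $\mu$ is a probability measure and, by Lemma \ref{lem:MP}, the spectral distributions of the selected matrices $\sum_jy_jP_j$ also converge to $\mu$.

These matrices have more than $\epsilon D/4$ eigenvalues in $[y_0,y_0+\eta]$. Hence $\mu$ has an atom of mass $p\geq\epsilon/4$ at some point $a$. For $\zeta=a+\mathrm{i}\delta$ and $\delta\downarrow0$, we have $m(\zeta)=(\mathrm{i}p+o(1))/\delta$. The integrand in \eqref{eq:MP} is bounded by $|m|/\IM m\to1$, and it tends to $1$ for $u\neq0$. The right-hand side thus tends to $\nu(\R\setminus\{0\})-1$, which is nonnegative by \eqref{eq:nu}. The left-hand side is unbounded if $a\neq0$ and tends to $-p$ if $a=0$. This is a contradiction.
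\end{proof}

\begin{proof}[Proof of Theorem \ref{th:compress}]
Call $j$ \emph{bad} if $r_j<\gamma$ and \emph{good} otherwise. We choose $\gamma>0$ so small that, with high probability, at most $\epsilon D/(8k)$ indices are bad. One further condition on $\gamma$ appears below. The subspace
\begin{equation*}
E:=\{u\in x^\perp:P_ju=0\text{ for all bad }j\}
\end{equation*}
then has dimension at least $D-1-\epsilon D/8$. Given all $P_j$, choose a uniformly distributed subspace $U'\subset E$ of dimension $d-1$, and put $U:=\F x\oplus U'$.

Given the $r_j$, the bad $P_j$, and $U$, the good $P_j$ remain independent and invariant under the stabilizer of $x$. Their compressions to $U$ are therefore $s$-stable with the same conditional probability as their compressions to $U_0$. Since adding measurements preserves stability, it suffices to treat the good $P_j$ on $U$. We assume that $xx^*$ is the unique solution in dimension $D$ and that the conclusion of Lemma \ref{lem:atom} holds. We fix a certificate $Y$ as a function of the $P_j$.

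\emph{The certificate is positive on $U'$.} Let $E_1$ be the intersection of $E$ with the spectral subspace of $Y$ for $(\eta,\infty)$. Then $\dim E_1\geq d-1+\epsilon D/2$, and $Y\succeq\eta\Pi$, where $\Pi$ is the orthogonal projector onto $E_1$. Represent $U'$ as the range of a Gaussian matrix $\Gamma':\F^{d-1}\to E$. With high probability, $\|\Gamma'\|_{Op}\leq C\sqrt D$ and $s_{\min}(\Pi\Gamma')\geq c\sqrt D$. Thus
\begin{equation}\label{eq:pos}
u^*Yu\geq\eta'\|u\|^2,\qquad u\in U',
\end{equation}
where $\eta'>0$ does not depend on $\gamma$. We require that $2\gamma\sqrt L/\lambda_k\leq\eta'/2$.

\emph{The bound on $M$.} Let $H\in K_x$ be supported on $U$ and written as in \eqref{eq:H}. Put
\begin{equation*}
\xi_j:=D\langle P_j,H\rangle,\qquad\Sigma:=\Big(\frac1D\sum_{j\text{ good}}\xi_j^2\Big)^{1/2}.
\end{equation*}
For bad $j$, the matrix $P_j$ annihilates $U'$, so that $\xi_j=-D\,x^*P_jx\,\trace(M)$. By \eqref{eq:basic}, we have $|y_j\xi_j|\leq2\gamma|z_j|\trace(M)/\lambda_k$. For good $j$, we have $|y_j|\leq|z_j|/\gamma$. Using \eqref{eq:pos}, $Yx=0$, $\trace(H)=0$, and \eqref{eq:z}, we obtain
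\begin{equation*}
\eta'\trace(M)\leq\langle Y,H\rangle=\frac1D\sum_jy_j\xi_j\leq\frac{2\gamma\sqrt L}{\lambda_k}\trace(M)+\frac\Sigma\gamma.
\end{equation*}
Hence $\trace(M)\leq2\Sigma/(\gamma\eta')$.

\emph{The bound on $v$.} The space $U'$ has real dimension $\beta(d-1)$, and at least $\beta(d-1)+7\epsilon D/8$ indices are good. Consider the map $v\mapsto(\RE(u_j^*v))_{j\text{ good}}$ on $U'$. By \eqref{eq:smin}, with high probability, its smallest singular value is at least some $c>0$ even after any $\lfloor\epsilon D/4\rfloor$ coordinates are deleted. Deleting the largest coordinates shows that each of them has modulus at least $c\|v\|/\sqrt n$. Therefore,
\begin{equation*}
\sum_{j\text{ good}}|\RE(u_j^*v)|\geq c'\sqrt D\,\|v\|,\qquad v\in U'.
\end{equation*}
On the other hand,
\begin{equation*}
2\sqrt D\,r_j\RE(u_j^*v)=\xi_j+D\,x^*P_jx\,\trace(M)-D\langle P_j,M\rangle.
\end{equation*}
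We sum the absolute values over the good indices and use \eqref{eq:basic} to obtain
\begin{equation*}
2\gamma c'\|v\|\leq\sqrt L\,\Sigma+2C\trace(M).
\end{equation*}

Since $\|M\|_F\leq\trace(M)$, the two bounds give $\|H\|_F\leq C'\Sigma$. The compression $P_j'$ of $P_j$ to $U$ satisfies $\|(P_j')^\circ\|_F\leq\sqrt k$. Thus $|\langle A(P_j'),H\rangle|\geq\sqrt{N/k}\,|\xi_j|/D\geq c''|\xi_j|$, and the good compressions are $s$-stable for some $s>0$ independent of $D$. The events that we have discarded have total probability at most $\epsilon/2+o(1)$.
\end{proof}

\end{document}
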